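\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Time-Invariant Gaussian Feedback Strategies Started at Rest Lose $\Theta(\log n)$ Nats over AGN Channels Driven by Stable and Certain Unstable Colored ARMA Noise}
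\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $n$-block feedback capacity $C_n$ of a scalar additive Gaussian noise (AGN) channel, with power $\kappa>0$ and known initial state, is compared with the information carried by the best time-invariant Gaussian strategy that starts at rest. The strategy may be tuned to $n$. For every stable colored ARMA noise, and for certain unstable ones, the best linear time-invariant strategy of arbitrary memory loses $\frac k2\log n+O(1)$ nats. Here $k\ge1$ is the number of non-minimum-phase zeros of the optimal stationary noise-to-output filter. The best constant-gain Kalman strategy, of the kind studied by Charalambous, Kourtellaris and Loyka, loses $(\frac\gamma2+o(1))\log n$ nats, with an explicit $\gamma\in(0,k)$. For the noise $V_t=cV_{t-1}+W_t$, with $c\neq0$ and unit-variance $W_t$, their threshold $\kappa_*=\frac{1+\sqrt{4c^2-3}}{2(c^2-1)^2}$ marks a phase transition of both losses:\\
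1) for $|c|\le1$, and for $|c|>1$ with $\kappa<\kappa_*$, the coefficients of $\log n$ are $\frac12$ and $\frac\gamma2$;\\
2) for $|c|>1$ with $\kappa=\kappa_*$, they are $\frac14$ and $\frac\gamma4$;\\
3) for $|c|>1$ with $\kappa>\kappa_*$, both losses are bounded.\\
No logarithmic bound holds for noise of infinite order. We construct nearly white noise for which linear time-invariant strategies lose $n^{\alpha+o(1)}$ nats, for any prescribed $\alpha\in(0,1)$. We also construct noise for which their loss is $o(n)$ but exceeds a prescribed $o(n)$ sequence infinitely often.
\end{abstract}

\section{Introduction, Motivation, and Main Results}

The feedback capacity of an AGN channel with stable ARMA noise is achieved by strategies whose parameters are constant after the first few channel uses \cite{kim,skh,fay,suhan}. These first uses are treated separately, because they inject the message that all later inputs refine. Charalambous, Kourtellaris and Loyka \cite{ckl} examined what happens when no such exception is allowed. They observed that the optimal stationary strategy has no innovations part, so that from a known initial state its Riccati recursion stays at zero and nothing is transmitted. For first-order autoregressive noise, they found an optimizer with positive innovations variance only when the noise is unstable and the power exceeds a threshold. Two questions arise.

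\begin{description}
\item[(Q1):] How much information must a time-invariant strategy give up in $n$ channel uses, even if it is tuned to $n$ and has unlimited memory?
\item[(Q2):] How does this loss depend on the regimes identified in \cite{ckl}?
\end{description}

We answer both questions for Gaussian strategies, by matching lower and upper bounds. For stable colored ARMA noise, the obstruction found in \cite{ckl} cannot be removed by any choice of time-invariant linear filters. It costs an unbounded number of nats, although it costs no rate.

\subsection{The Problem of Time-Invariant Strategies over a Finite Horizon}

Logarithms are natural, $z$ is the unit delay, and all sequences vanish for $t\le0$. Power series have real coefficients and act on sequences by convolution. For a power series $f$, we write $f_{[n]}$ for its $n\times n$ lower triangular Toeplitz matrix, and put $\|f\|_t^2=\sum_{i<t}f_i^2$ and $\|f\|^2=\sum_i f_i^2$. The open unit disc is $\D$, its Hardy spaces are $\cH^p$, and $\int$ is the mean over the unit circle. Zeros are counted with multiplicity. The letter $M$ denotes positive constants that depend neither on $n$ nor on the strategy.

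The channel is
\begin{equation}
Y_t=X_t+V_t,\qquad V=HW,\qquad H(0)=1,
\end{equation}
where $W_1,W_2,\dots$ are independent $N(0,1)$ variables. This is the model with an initial state known to both terminals, after the response to that state has been subtracted.

The noise is \emph{ARMA of order $m\ge1$} if $H=N/A$, with coprime polynomials satisfying $N(0)=A(0)=1$ and $m=\max(\deg N,\deg A)$. Its state is $S_t=(\xi_{t-1},\dots,\xi_{t-m})^{\top}$, where $\xi=W/A$. The AR$(c)$ noise has $N=1$, $A=1-cz$ and $S_t=V_{t-1}$. We shall use the following condition.

\medskip
{\bf (A)} Either $A$ has a zero of modulus at least one, or $\deg N>\deg A$.
\medskip

Every stable or marginally stable colored ARMA noise satisfies {\bf (A)}. So does every unstable one with at least one stable mode.

\begin{definition} Strategies and $n$-block capacities\\
A strategy is an input $X^n=\Phi W^n+\overline Z^n$, with $\Phi$ strictly lower triangular and $\overline Z^n$ zero mean, Gaussian and independent of $W$. Put
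\[
p_t=\E X_t^2,\qquad I_t=h(Y^t)-h(V^t)=\tfrac12\log\det\cov(Y^t).
\]
The strategy is feasible if $\sum_{t\le n}p_t\le n\kappa$. Let $Z$ be an independent $N(0,1)$ sequence, independent of $W$.\\
(a) $C_n$ is the supremum of $I_n$ over all feasible strategies.\\
(b) $C_n^{ti}$ is the supremum over the feasible \emph{linear time-invariant (LTI) strategies}
\begin{equation}
X=fW+gZ,\qquad f(0)=0, \label{lti}
\end{equation}
where $f,g$ are otherwise arbitrary power series.\\
(c) For ARMA noise, $C_n^o$ is the supremum over the feasible \emph{constant-gain strategies}
\begin{equation}
X_t=\Lambda\big(S_t-\E\{S_t|Y^{t-1}\}\big)+\sqrt\eps\,Z_t,\qquad \Lambda\in\mathbb R^{1\times m},\quad\eps\ge0. \label{kal}
\end{equation}
\end{definition}

The quantity $C_n$ is the unnormalized $n$-block capacity of Cover and Pombra \cite{cp}, called the $n$-FTFI capacity in \cite{ckl}. Class (b) contains every recursion $X_t=\sum_{i\ge1}a_iX_{t-i}+\sum_{i\ge1}b_iY_{t-i}+\sqrt\eps Z_t$ started at rest. For AR$(c)$ noise, $C_n^o$ is the quantity of \cite[Definition~III.1]{ckl}. Class (c) is not contained in class (b), since its Kalman filter varies with time. In both classes the parameters may depend on $n$.

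\begin{problem} Main problem\\
For fixed noise and fixed $\kappa>0$, determine the growth of $C_n-C_n^{ti}$ and $C_n-C_n^o$.
\end{problem}

\subsection{Methodology}

{\it Step 1.} From the optimality conditions of the stationary problem we derive an exact finite-horizon identity. It splits the gap to capacity into three nonnegative terms.

{\it Step 2.} An LTI strategy whose weighted squared distance from the stationary optimizer is $\eta$ pays about $n\eta$ in one term. Its output has variance $O(\eta)$ in $k$ directions, which costs $k\log(1/\eta)$ in another term. The sum is at least $k\log n-O(1)$, and a determinant estimate shows that this is attained.

{\it Step 3.} For constant-gain strategies with small $\eps$, we show that the modes switch on one after another, at times proportional to $\log(1/\eps)$. The energy saved before they do so accounts for the difference between $k$ and $\gamma$.

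{\it Step 4.} We construct noise whose stationary optimizer has a prescribed infinite set of zeros.

Section~\ref{sec:gap} carries out Step 1, and Section~\ref{sec:loss} carries out the others. Section~\ref{sec:lit} compares the results with the literature. Four lemmas are proved in the Appendix.

\subsection{Summary of the Main Results and Discussion}

Under {\bf (A)}, the optimal stationary input is $X=\phi W$ for a unique rational $\phi$. Let $\nu$ be the multiplier of the power constraint, and let $\cX=\{x_1,\dots,x_k\}$ be the zeros of $N+A\phi$ in $\D$. Then $1\le k\le m$ (Section~\ref{sec:cert}).

For a finite multiset $\cS\subset\D\setminus\{0\}$ that is closed under conjugation, define
\begin{align}
R(\cS)&=\sum_{x\in\cS}\log\frac1{|x|},\qquad \cS_\tau=\{x\in\cS:|x|<e^{-1/(2\tau)}\},\quad\tau>0,\\
P(\cS)&=\min\{\|f\|^2: f\in z\cH^2,\ N+Af\text{ vanishes on }\cS\},
\end{align}
with $P(\cS)=\infty$ if no such $f$ exists.

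(R1) {\it LTI strategies.} For ARMA noise satisfying {\bf (A)} and every $\kappa>0$,
\[
C_n-C_n^{ti}=\tfrac k2\log n+O(1).
\]
The value $k=m$ occurs for every $m$.

(R2) {\it Constant-gain strategies.} Under the same assumptions, $C_n-C_n^o=(\frac\gamma2+o(1))\log n$, where
\begin{equation}
\gamma=k-\nu B\in(0,k),\qquad B=\int_0^\infty\big(\kappa-P(\cX_\tau)\big)\,d\tau. \label{gamma}
\end{equation}

(R3) {\it Three regimes for AR$(c)$ noise, $c\ne0$.} Let $x\in(0,1)$ solve the first equation below, and put
\begin{equation}
\kappa=\frac{1-x^2}{x^2(1+|c|x)^2},\qquad
\gamma=1-\frac{(1-x^2)(1+|c|x)}{2(1+2|c|x-|c|x^3)\log(1/x)}. \label{arx}
\end{equation}
For $|c|>1$ put $\kappa_*=(1+\sqrt{4c^2-3})/(2(c^2-1)^2)$. The losses are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Parameters & $C_n-C_n^{ti}$ & $C_n-C_n^o$\\
\midrule
$|c|\le1$, or $|c|>1$ and $\kappa<\kappa_*$ & $\frac12\log n+O(1)$ & $(\frac\gamma2+o(1))\log n$\\[3pt]
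$|c|>1$ and $\kappa=\kappa_*$ & $\frac14\log n+O(1)$ & $(\frac\gamma4+o(1))\log n$\\[3pt]
$|c|>1$ and $\kappa>\kappa_*$ & $O(1)$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{center}

For example, $c=1/2$ and $\kappa=1.92$ give $x=1/2$ and $\gamma\approx0.53$.

(R4) {\it Noise of infinite order.} For each $\kappa>0$ and $\alpha\in(0,1)$, there is a nonrational $H$, as close to $1$ in $\cH^\infty$ as desired, with $C_n-C_n^{ti}=n^{\alpha+o(1)}$. For each sequence $\delta_n\to0$, there is such an $H$ whose loss is $o(n)$ but at least $n\delta_n$ infinitely often.

These statements concern mutual information over $n$ channel uses. They are not statements about the number of messages at a fixed error probability.

\section{Characterization of the Gap to Feedback Capacity}\label{sec:gap}

\subsection{Optimality Conditions of the Stationary Problem}\label{sec:cert}

The noise is ARMA until Section~\ref{sec:inf}. The next definition expresses the optimality conditions of Kim \cite{kim} in a form that also applies to unstable noise.

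\begin{definition} Certificate\\ \label{def:cert}
A certificate at power $\kappa$ consists of a number $\nu>0$ and a rational $\phi\in z\cH^\infty$ with $\|\phi\|^2=\kappa$, such that $d=N+A\phi$ has no zero on the unit circle and at most $m$ zeros in $\D$, and such that on the circle
\begin{equation}
s:=\nu-|A/d|^2\ge0,\qquad \psi:=A/d-\nu\overline\phi\in\cH^\infty. \label{kkt}
\end{equation}
The certificate is strict if $s$ is not identically zero.
\end{definition}

Given a certificate, let $\cX$ be the multiset of the $k$ zeros of $d$ in $\D$. None of them is $0$, and none is a zero of $A$, by coprimality. Also $k\ge1$, since otherwise \eqref{kkt} gives $\overline\phi\in\cH^\infty$ and hence $\phi=0$. Put
\[
C=\int\log|d|=R(\cX),\qquad \ell=2C-\nu\kappa,
\]
where the second expression for $C$ is Jensen's formula. Corollary~\ref{cor:Cn} shows that $C=\lim C_n/n$.

\begin{lemma} Existence of a strict certificate\\ \label{lem:exist}
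Under {\bf (A)}, a strict certificate exists at every $\kappa>0$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:exist}. \end{proof}

\begin{lemma} Consequences of a certificate\\ \label{lem:cons}
Given a certificate, $2R(\cS)-\nu P(\cS)\le\ell$ for every $\cS$, and $P(\cX)=\kappa$, with minimizer $\phi$. If the certificate is strict, then it is unique, equality holds only for $\cS=\cX$, and $\ell>0$ and $0<\gamma<k$.
\end{lemma}
\begin{proof}
Let $f\in z\cH^2$ and $g=f-\phi$. Apply $\log y\le y-1$ to $y=|1+Ag/d|^2$, and use $\int\psi g=0$. This gives
\begin{equation}
\int\log|N+Af|^2-\nu\|f\|^2\le\ell-\int s|f-\phi|^2. \label{statgap}
\end{equation}
If $N+Af$ vanishes on $\cS$, the first integral is at least $2R(\cS)$, by Jensen's inequality for $\cH^2$ functions. The first two claims follow.

Suppose the certificate is strict, so that $s>0$ almost everywhere. By \eqref{statgap}, every certificate at power $\kappa$ maximizes $\int\log|N+Af|$ subject to $\|f\|^2\le\kappa$, and $\phi$ is the only maximizer. Then \eqref{kkt} determines $\nu$. Equality for $\cS$ forces its minimizer to be $\phi$. Hence $\cS\subset\cX$ and $R(\cS)=C$, so $\cS=\cX$. Taking $\cS=\emptyset$ gives $\ell>0$.

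Each zero contributes $1$ to $\int_0^\infty2(C-R(\cX_\tau))d\tau$. Therefore, for any certificate,
\begin{equation}
\gamma=\int_0^\infty\big(\ell-2R(\cX_\tau)+\nu P(\cX_\tau)\big)d\tau. \label{gamma2}
\end{equation}
The integrand is nonnegative and equals $\ell$ for small $\tau$, so $\gamma>0$. Since $B>0$, we have $\gamma<k$.
\end{proof}

For AR$(c)$ noise we may assume $c>0$. Indeed, multiplying every sequence by $(-1)^t$ changes the sign of $c$ and preserves all three classes of strategies.

\begin{lemma} The certificate for AR$(c)$ noise\\ \label{lem:ar}
Let $c>0$, and assume $\kappa\le\kappa_*$ if $c>1$. With $x$ as in \eqref{arx} and $y=c(1-x^2)/(1+cx)$, we have $0<y<1$, and a certificate is given by
\[
\phi=\frac{1-x^2}{x(1+cx)}\,\frac z{1+xz},\qquad\nu=\frac{x^2(1+cx)^2}{1+xy}.
\]
It satisfies
\begin{equation}
d=\frac{z+x}{1+xz}\,\frac{1-yz}x,\qquad s=\mu x^2\Big|\frac{1+xz}{1-yz}\Big|^2,\qquad
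\mu=\frac{cx(c^2x^2+cx+1-c^2)}{1+2cx-cx^3}. \label{ards}
\end{equation}
Thus $\cX=\{-x\}$ and $C=\log(1/x)$. Moreover $\nu=2\,dC/d\kappa$, $\ell>0$, and \eqref{gamma} reduces to \eqref{arx}.

The certificate is strict except when $c>1$ and $\kappa=\kappa_*$. At that point $\mu$ has a simple zero as a function of $\kappa$, and $1/\nu=\kappa_*+1/(c^2-1)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:ar}. \end{proof}

\subsection{An Exact Identity for the Gap}

Fix a certificate and write $d=\Theta\Omega$, where $\Theta$ is the Blaschke product with zeros $\cX$ and $\Theta(0)=e^{-C}$. The rational function $\Omega$ has no zeros or poles in $\overline\D$, and $\Omega(0)=e^C$. Put $G=A/\Omega$. Let $\sigma\in\cH^\infty$ be rational with $|\sigma|^2=s$ and, in the strict case, with no zeros in $\D$. For any strategy define
\begin{equation}
\Delta=X-\phi W,\qquad e=GY=\Theta W+G\Delta,\qquad v=\sigma\Delta.
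\end{equation}
For $T\le n$, let $\Sigma_T=\cov(e^T)$ and
\[
\cG_T=T\ell-2I_T+\nu\sum_{t\le T}p_t,\qquad
\cD_T=\tr\Sigma_T-T-\log\det\Sigma_T,\qquad
\cE_T=\sum_{t\le T}\E v_t^2.
\]
Every strategy that is feasible at the power of the certificate satisfies $\cG_n\le2(nC-I_n)$.

\begin{theorem} Gap identity\\ \label{thm:gap}
For every strategy, $\cD_T$ and $\cE_T$ are nonnegative and nondecreasing in $T$, and
\begin{equation}
\cG_T=\cD_T+\cE_T+\cR_T,\qquad 0\le\cR_T\le M\big(1+\max_{t\le T}p_t\big).
\end{equation}
\end{theorem}
\begin{proof}
The term $\cD_T$ is twice the relative entropy of $e^T$ with respect to the standard normal law. This gives the first assertion.

Let $X',W'$ equal $X,W$ up to time $T$ and vanish afterwards. Define $\Delta'=X'-\phi W'$, $e'=\Theta W'+G\Delta'$ and $v'=\sigma\Delta'$. These sequences are square summable and agree with $\Delta,e,v$ up to time $T$. On the circle,
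\[
|\Theta|=1,\qquad |G|^2+|\sigma|^2=\nu,\qquad \overline\Theta G-\nu\overline\phi=\psi.
\]
Parseval's identity therefore gives
\[
\|e'\|^2+\|v'\|^2-\nu\|X'\|^2=\|W'\|^2-\nu\|\phi W'\|^2+2\langle W',\psi\Delta'\rangle.
\]
Since $\psi$ is causal, $(\psi\Delta')_t$ is independent of $W_t$, so the last term has mean zero. Put $\cR_T=\sum_{t>T}\E\{(e'_t)^2+(v'_t)^2\}$. Taking expectations,
\[
\tr\Sigma_T+\cE_T+\cR_T=T-\nu\kappa T+\nu\sum_{t\le T}p_t.
\]
Together with $\log\det\Sigma_T=2I_T-2TC$, this is the identity. The filters from $(X',W')$ to $(e',v')$ have geometrically decaying coefficients, so Minkowski's inequality gives the bound on $\cR_T$.
\end{proof}

\subsection{A Determinant Bound and Time-Varying Strategies}

Let $\Pi_k$ be the projection on the first $k$ coordinates.

\begin{lemma} Determinants of moving averages started at rest\\ \label{lem:det}
Let $F_0,J$ be polynomials of degree at most $q$. Suppose $F_0$ has no zero on the circle and has $k$ zeros in $\D$, none of which is a zero of $J$. Fix $\eps_0>0$. There is an $M$ such that, for all $F$ of degree at most $q$ sufficiently close to $F_0$, all $0<\eps\le\eps_0$ and all $n$,
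\begin{align}
\log\det\big(F_{[n]}F_{[n]}^\top+\eps J_{[n]}J_{[n]}^\top\big)&\ge n\int\log(|F|^2+\eps|J|^2)-k\log\frac1\eps-M, \label{deta}\\
\log\det\big(F_{[n]}F_{[n]}^\top+J_{[n]}\Pi_kJ_{[n]}^\top\big)&\ge n\int\log|F|^2-M. \label{detb}
\end{align}
\end{lemma}
\begin{proof} See Appendix~\ref{app:det}. \end{proof}

\begin{corollary} Time-varying strategies\\ \label{cor:Cn}
If a certificate exists at power $\kappa$, then $nC-M\le C_n\le nC$.
\end{corollary}
\begin{proof}
The upper bound follows from $\cG_n\ge0$. Write $\phi=\phi^{\rm n}/\phi^{\rm d}$ with polynomials $\phi^{\rm n},\phi^{\rm d}$, where $\phi^{\rm d}(0)=1$ and $\phi^{\rm d}$ has no zero in $\overline\D$. For $X=(1-\delta)\phi W+\overline Z$,
\begin{equation}
JY=F_\delta W+J\overline Z,\qquad J=\phi^{\rm d}A,\qquad F_\delta=\phi^{\rm d}(d-\delta A\phi). \label{FJ}
\end{equation}
Here $\det J_{[n]}=1$ and $\int\log|\phi^{\rm d}|=0$, and the polynomials $F_0,J$ satisfy the hypotheses of Lemma~\ref{lem:det}. Take $\overline Z=\Pi_kZ$ and $\delta=k/(n\kappa)$. For large $n$ this strategy is feasible, and \eqref{detb} gives
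\[
2I_n\ge n\int\log|d-\delta A\phi|^2-M=2nC-O(1).\qedhere
\]
\end{proof}

\section{New Formulas for the Loss of Time-Invariant Strategies}\label{sec:loss}

We treat two cases together. In the \emph{regular case}, a strict certificate exists at $\kappa$, and we put $n_*=n$. In the \emph{critical case}, the noise is AR$(c)$ with $c>1$ and $\kappa=\kappa_*$, and we put $n_*=\sqrt n$.

The achievability proofs use the certificate at $\kappa$. The converse proofs apply Theorem~\ref{thm:gap} with the strict certificate at a power $\kappa_n$. We take $\kappa_n=\kappa$ in the regular case and $\kappa_n=\kappa_*-n^{-1/2}$ in the critical case. The symbols $C,\cX,\ell,\nu,\gamma$ always refer to $\kappa$, and $\ell_n,\nu_n$ refer to $\kappa_n$. The following facts hold for large $n$.

{\bf Fact 1.} {\it We have $\ell_n\to\ell>0$ and $\nu_n\to\nu$, and every strategy feasible at power $\kappa$ satisfies $\cG_n\le2(nC-I_n)+M$.}\\
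In the critical case, Lemma~\ref{lem:ar} and Taylor's formula give $\ell_n+\nu_n\kappa=2C+O(1/n)$.

{\bf Fact 2.} {\it Put $\tilde\sigma=(n/n_*)^{1/2}\sigma$. Then $1/\tilde\sigma$ and $G$ are bounded on compact subsets of $\D$, uniformly in $n$. The zeros of $\Theta$ stay in a compact subset of $\D$, and the constant in Theorem~\ref{thm:gap} is uniform in $n$.}\\
In the critical case this follows from \eqref{ards}, where $\mu\asymp n^{-1/2}$ and $x,y$ converge to points of $(0,1)$.

{\bf Fact 3.} {\it If $\cS$ has at most $m$ points, $P(\cS)\le\kappa$ and $R(\cS)\ge C$, then $\cS=\cX$.}\\
In the regular case this is Lemma~\ref{lem:cons}. In the critical case $\cS=\{w\}$ with $w$ real and $|w|\le x$. Then $P(\cS)=(1-w^2)/(w^2(1-cw)^2)$, which exceeds $\kappa$ unless $w=-x$.

\subsection{Linear Time-Invariant Strategies of Arbitrary Memory}

\begin{theorem} Loss of LTI strategies\\ \label{thm:lti}
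In the regular and the critical case, $C_n-C_n^{ti}=\frac k2\log n_*+O(1)$.
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:Cn}, we may replace $C_n$ by $nC$.

(i) {\it Converse.} Take a feasible strategy \eqref{lti} and put $\tilde v=\tilde\sigma\Delta$. The variance
\[
\E\tilde v_t^2=\|\tilde\sigma(f-\phi)\|_t^2+\|\tilde\sigma g\|_t^2
\]
is nondecreasing in $t$. This is the only use of time invariance. With $T=\lfloor n/2\rfloor$ and $\eta=\E\tilde v_T^2$, it gives
\begin{equation}
\cE_n\ge n_*\eta/2. \label{l1}
\end{equation}

The space $\cH^2\ominus\Theta\cH^2$ has dimension $k$. Its elements are the polynomials of degree less than $k$ divided by $\prod(1-\overline wz)$, where $w$ runs over the zeros of $\Theta$. Hence there is a fixed $\rho<1$ such that every unit vector $u$ of this space has $|u_i|\le M\rho^i$. We bound the variance of $\sum_{t\le T}u_{t-1}e_t$, using $e=\Theta W+(G/\tilde\sigma)\tilde v$.

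Since $u$ is orthogonal to every $z^j\Theta$, we have $\sum_{t\ge1}u_{t-1}(\Theta W)_t=0$. The sum over $t\le T$ thus has standard deviation at most $\sum_{t>T}|u_{t-1}|\le M\rho^T$.

By Fact 2 and Cauchy's estimate, the $i$th coefficient of $G/\tilde\sigma$ has modulus at most $M\rho^{-i/2}$. The coefficient of $\tilde v_j$ in the remaining part of the sum therefore has modulus at most $M\sum_{t\ge j}\rho^{t}\rho^{-(t-j)/2}\le M\rho^j$. Since $\E\tilde v_j^2\le\eta$ for $j\le T$, that part has standard deviation at most $M\sqrt\eta$.

For large $n$, the truncated vectors $(u_0,\dots,u_{T-1})$ have norm at least $1/2$, and $\rho^{2T}\le1/n_*$. By the min-max principle, $\Sigma_T$ has $k$ eigenvalues not exceeding $M(\eta+1/n_*)$. An eigenvalue $\lambda$ contributes $\lambda-1-\log\lambda\ge\max(0,-1-\log\lambda)$ to $\cD_T$. Hence
\begin{equation}
\cD_n\ge\cD_T\ge k\log n_*-k\log(1+n_*\eta)-M. \label{l2}
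\end{equation}
The function $w/2-k\log(1+w)$ is bounded below on $w\ge0$. Adding \eqref{l1} and \eqref{l2} gives $\cG_n\ge k\log n_*-M$. By Fact 1, $nC-I_n\ge\frac k2\log n_*-M$.

(ii) {\it Achievability.} Let $X=(1-\delta)\phi W+\sqrt\eps Z$ with $\eps=\kappa(2\delta-\delta^2)$, so that $p_t\le\kappa$ for all $t$. By \eqref{FJ} and \eqref{deta},
\[
2I_n\ge nj(\delta)-k\log\frac1\eps-M,\qquad j(\delta)=\int\log\big(|d-\delta A\phi|^2+\eps|A|^2\big).
\]
The function $j$ is smooth near $0$, and $j(0)=2C$. By \eqref{kkt}, $\int A\phi/d=\nu\kappa$, so $j'(0)=-2\kappa\int s$. This derivative vanishes in the critical case. In both cases $\delta=1/n_*$ gives $nj(\delta)=2nC-O(1)$, which completes the proof.
\end{proof}

\subsection{The Riccati Transient for Small Innovations Variance}

To a constant-gain strategy \eqref{kal} we attach the polynomial $Q=N+\sum_{i=1}^m\Lambda_iz^i$. As $\Lambda$ varies, $Q$ ranges over all polynomials of degree at most $m$ with $Q(0)=1$. Let $\Psi_t=\var(Y_t|Y^{t-1})$, so that $2I_T=\sum_{t\le T}\log\Psi_t$. The next lemma solves the Riccati recursion in variational form.

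\begin{lemma} Power and information of a constant-gain strategy\\ \label{lem:var}
For the strategy \eqref{kal},
\begin{align}
p_t&=\min_{f(0)=0}\Big\{\|f\|_t^2+\eps\big\|(N+Af)/Q\big\|_t^2\Big\}, \label{pt}\\
\Psi_t&=\min_{f(0)=1}\Big\{\|f\|_t^2+\eps\big\|Af/Q\big\|_t^2\Big\}, \label{psit}\\
2I_n&=\log\det\big(Q_{[n]}Q_{[n]}^\top+\eps A_{[n]}A_{[n]}^\top\big). \label{IQ}
\end{align}
In particular, $p_t$ and $\Psi_t$ are nondecreasing in $t$, and $\Psi_t\ge1$.
\end{lemma}
\begin{proof}
Put $\overline Y_t=Y_t+\Lambda\E\{S_t|Y^{t-1}\}$ and $\zeta=\sqrt\eps Z/Q$. Then
\[
\overline Y=Q\xi+\sqrt\eps Z,\qquad A\overline Y=QW+\sqrt\eps AZ,\qquad \tilde Y:=(A/Q)\overline Y=W+A\zeta.
\]
Each of these sequences is obtained from $Y$ by a lower triangular map with unit diagonal. This proves \eqref{IQ}. It also gives $\Psi_t=\min_{f(0)=1}\E(f\tilde Y)_t^2$, which is \eqref{psit}.

The input $X_t$ is the error in estimating $((Q-N)\xi+\sqrt\eps Z)_t$ from $Y^{t-1}$. Since $\xi=\overline Y/Q-\zeta$, this variable equals $(N\zeta)_t$ plus a linear function of $Y^{t-1}$. Hence $p_t=\min_{f(0)=0}\E(N\zeta+f\tilde Y)_t^2$, which is \eqref{pt}.
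\end{proof}

We shall use an elementary bound. Suppose $Q(0)=1$, $\deg Q\le m$, and $Q$ has no zero of modulus less than $a\le1$. Then the $i$th coefficient of $1/Q$ has modulus at most $(i+1)^{m-1}a^{-i}$, so
\begin{equation}
\|g/Q\|_t\le t^ma^{-t}\|g\|,\qquad g\in\cH^2. \label{coef}
\end{equation}

\begin{lemma} Successive activation of the modes\\ \label{lem:stair}
Consider constant-gain strategies $(Q_n,\eps_n)$ with $Q_n\to Q$ and $0<\eps_n\to0$. Let $\cS$ be the zeros of $Q$ in $\D$. Fix $\tau>0$ such that $Q$ has no zero of modulus $e^{-1/(2\tau)}$, and let $t=\lceil\tau\log(1/\eps_n)\rceil$. Then
\[
\lim_{n\to\infty}p_t=P(\cS_\tau),\qquad \limsup_{n\to\infty}\log\Psi_t\le2R(\cS_\tau).
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:stair}. \end{proof}

\subsection{Constant-Gain Strategies}

\begin{theorem} Loss of constant-gain strategies\\ \label{thm:kal}
In the regular and the critical case, $C_n-C_n^o=(\frac\gamma2+o(1))\log n_*$.
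\end{theorem}
\begin{proof}
Again we may replace $C_n$ by $nC$. Write $L=\log(1/\eps)$, and fix $\tau_0$ with $\cX_{\tau_0}=\cX$.

(i) {\it Achievability.} For real $\rho$ near $1$, let $Q^\rho=\prod_{j=1}^k(1-z/(\rho x_j))$. This is admissible because $k\le m$. Let $f^\rho$ be the minimizer in $P(\rho\cX)$, so that $f^1=\phi$. It is a linear combination of reproducing kernels and their derivatives at the points $\rho x_j$, with coefficients obtained by inverting their Gram matrix. It therefore depends smoothly on $\rho$. Define
\[
\overline p(\rho,\eps)=P(\rho\cX)+\eps\big\|(N+Af^\rho)/Q^\rho\big\|^2,\qquad
j(\rho,\eps)=\int\log\big(|Q^\rho|^2+\eps|A|^2\big).
\]
Both functions are smooth near $(1,0)$. By \eqref{pt}, \eqref{IQ} and \eqref{deta}, the strategy $(Q^\rho,\eps)$ satisfies
\begin{equation}
p_t\le\overline p\ \text{ for all }t,\qquad 2I_n\ge nj-kL-M. \label{ach}
\end{equation}

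At $\eps=0$ we have $j=2R(\rho\cX)=2C-2k\log\rho$. By Lemma~\ref{lem:cons}, $j-\nu\overline p\le\ell$ there, with equality at $\rho=1$. Thus at $(1,0)$,
\[
\partial_\rho(j-\nu\overline p)=0,\qquad \partial_\rho\overline p=-2k/\nu\ne0,\qquad
\partial_\eps(j-\nu\overline p)=-\int s\,|d/Q^1|^2.
\]
The last derivative vanishes in the critical case.

Fix $B'<B$ and take $\eps=1/n_*$. By the implicit function theorem there is a $\rho=1+O(\eps+L/n)$ with $\overline p=\kappa+B'L/n$. In both cases, Taylor's formula then gives $j-\nu\overline p=\ell+O(1/n)$. By Lemma~\ref{lem:stair} and bounded convergence,
\[
\sum_{t\le n}(\overline p-p_t)\ge L\int_0^{\tau_0}\big(\overline p-p_{\lceil\tau L\rceil}\big)d\tau=(B+o(1))L.
\]
The strategy is therefore feasible for large $n$. By \eqref{ach}, $2I_n\ge2nC-(k-\nu B')\log n_*-M$. Let $B'\uparrow B$.

(ii) {\it Converse.} Suppose that, along a subsequence, feasible strategies $(Q_n,\eps)$ satisfy
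\begin{equation}
2(nC-I_n)\le\gamma'\log n_*,\qquad 0<\gamma'<\gamma, \label{contra}
\end{equation}
where $\eps$ depends on $n$. By monotonicity and $I_n\le nC$, we have $p_t\le2\kappa$ and $\log\Psi_t\le4C$ for $t\le n/2$. Theorem~\ref{thm:gap} and Fact 1 then give, for all $T\le n/2$,
\begin{equation}
\sum_{t\le T}\big(\ell_n-\log\Psi_t+\nu_np_t\big)=\cG_T\le\cG_n+M\le\gamma'\log n_*+M. \label{window}
\end{equation}

{\it The innovations variance is small.} The variable $v_t$ is the sum of $\sigma(0)\sqrt\eps Z_t$ and a term independent of $Z_t$. Hence $\cG_n\ge\cE_n\ge n_*\tilde\sigma(0)^2\eps$. By Fact 2, $\eps\le M(\log n_*)/n_*$, so
\begin{equation}
\eps\to0,\qquad L\ge(1-o(1))\log n_*. \label{Llow}
\end{equation}

{\it The polynomials $Q_n$ are bounded, and $L=O(\log n)$.} Let $a_n$ be the minimum of $1$ and the moduli of the zeros of $Q_n$. Let $t_0=\lceil M_0\log n\rceil$, with $M_0$ a large constant. By \eqref{window} and monotonicity, $\log\Psi_{t_0}\ge\ell/2$. Taking $f=1$ in \eqref{psit} and using \eqref{coef}, we obtain
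\begin{equation}
\eps\ge a_n^{2t_0}/(Mt_0^{2m})>0. \label{epslow}
\end{equation}
Suppose that $a_n\to0$ along a further subsequence. Put $t=2t_0$. Let $f$ be the minimizing polynomial of degree less than $t$ in \eqref{psit}, and let $g$ consist of the first $t$ terms of $Af/Q_n$. Then $\|f\|\le M$ and $\|g\|\le M\eps^{-1/2}$. The coefficients of $Q_n$ are at most $Ma_n^{-m}$ in modulus, so
\[
Af-Q_ng=z^tr,\qquad\|r\|\le Ma_n^{-m}\eps^{-1/2}.
\]
Evaluate this at a zero of $Q_n$ of modulus $a_n$. The left side tends to $1$, so $\eps\le Ma_n^{4t_0-2m}$. This contradicts \eqref{epslow}. Hence $a_n$ is bounded away from zero, $Q_n$ is bounded, and \eqref{epslow} gives $L=O(\log n)$. Pass to a subsequence with $Q_n\to Q$, and let $\cS$ be the zeros of $Q$ in $\D$.

{\it The limit has the optimal zeros.} Choose $\tau$ so large that $\cS_\tau=\cS$, and let $t=\lceil\tau L\rceil=o(n)$. By monotonicity, $p_t\le n\kappa/(n-t+1)$. Lemma~\ref{lem:stair} gives $P(\cS)\le\kappa$.

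For every $\delta>0$ and large $n$, the matrix in \eqref{IQ} is dominated by the symmetric Toeplitz matrix with symbol $|Q|^2+\delta$. By Szeg\H o's limit theorem and \eqref{contra}, $2C\le\int\log(|Q|^2+\delta)$. Letting $\delta\downarrow0$ gives $C\le R(\cS)$. By Fact 3, $\cS=\cX$.

{\it Evaluation of the loss.} Take $T=\lceil\tau_0L\rceil$ in \eqref{window}. The summands are bounded, so Lemma~\ref{lem:stair}, Fatou's lemma and \eqref{gamma2} give
\[
\liminf\frac{\cG_T}L\ge\int_0^{\tau_0}\big(\ell-2R(\cX_\tau)+\nu P(\cX_\tau)\big)d\tau=\gamma.
\]
Together with \eqref{Llow}, this contradicts \eqref{window}.
\end{proof}

Lemma~\ref{lem:exist} and Theorems~\ref{thm:lti} and \ref{thm:kal} prove the formulas in (R1) and (R2).

\begin{remark} The coefficient $m/2$ is attained\\
Let $V_t=cV_{t-m}+W_t$ with $0<|c|\le1$. Replacing $z$ by $z^m$ in Lemma~\ref{lem:ar} gives a strict certificate with $m$ zeros of modulus $x^{1/m}$. Hence $k=m$, and $\gamma$ is $m$ times the value in \eqref{arx}. For $m=2$ and stable noise, this optimal filter appears in \cite[Proposition~5.1]{sxh}.
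\end{remark}

\subsection{The Three Regimes of Stable and Unstable AR$(c)$ Noise}

\begin{theorem} Phase transition at $\kappa_*$\\ \label{thm:ar}
For AR$(c)$ noise with $c\ne0$ and $\kappa>0$, the losses are those of the table in (R3).
\end{theorem}
\begin{proof}
The first two rows follow from Lemma~\ref{lem:ar} and Theorems~\ref{thm:lti} and \ref{thm:kal}. For the third row, let $c>1$, $\kappa>\kappa_*$, $D=c^2-1$ and $C=\frac12\log(c^2(\kappa+1/D))$.

(i) {\it $C_n\le nC$.} Stop $X$ and $W$ at time $n$, as in Theorem~\ref{thm:gap}, and put $e'=(AX'+W')/(c-z)$. On the circle $|c-z|=|A|$, and $1/\overline A=z/(z-c)$ is causal. The cross term in $\|e'\|^2$ thus has mean zero, and $\E\|e'\|^2\le n(\kappa+1/D)$. The covariance of the first $n$ entries of $e'$ has determinant $c^{-2n}\exp(2I_n)$. The arithmetic-geometric mean inequality gives $I_n\le nC$.

(ii) {\it $C_n^{ti}\ge nC-M$.} Take the certificate at $\kappa_*$ and the feasible input $X=\phi W+\sqrt{\kappa-\kappa_*}\,Z$. By Lemma~\ref{lem:ar}, $|d|^2+(\kappa-\kappa_*)|A|^2=(\kappa+1/D)|A|^2$. Now apply \eqref{FJ} and \eqref{deta}, with $\int\log|A|^2=\log c^2$.

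(iii) {\it $C_n^o\ge nC-M$.} We use the strategy found in \cite[Theorem~III.4]{ckl}. With $u=\kappa D^2-1>0$, put
\[
\Lambda=c/u,\qquad\eps=\kappa-1/(Du),\qquad K^*=u/(c^2D).
\]
Here $\eps>0$, because it increases with $\kappa$ and vanishes at $\kappa_*$. The error variance $K_t=\var(V_t|Y^t)$ satisfies $K_0=0$ and $K_t=\mathcal F(K_{t-1})$, where
\[
\mathcal F(K)=\min_{g\in\mathbb R}\big\{(c-g(\Lambda+c))^2K+(1-g)^2+g^2\eps\big\}
=c^2K+1-\frac{(1+cK(\Lambda+c))^2}{1+\eps+(\Lambda+c)^2K}.
\]
Substitution gives
\[
\Lambda^2K^*+\eps=\kappa,\qquad 1+cK^*(\Lambda+c)=1+\kappa D,\qquad 1+\eps+(\Lambda+c)^2K^*=e^{2C},
\]
and hence $\mathcal F(K^*)=K^*$. The map $\mathcal F$ is nondecreasing and concave, and $\mathcal F(0)>0$. Therefore
\[
0\le K^*-K_t\le(1-\mathcal F(0)/K^*)^tK^*.
\]
Thus $p_t=\Lambda^2K_{t-1}+\eps\le\kappa$, and $\Psi_t=1+\eps+(\Lambda+c)^2K_{t-1}$ tends to $e^{2C}$ geometrically. This gives $I_n\ge nC-M$.
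\end{proof}

\subsection{Polynomial and Almost Linear Loss for Noise of Infinite Order}\label{sec:inf}

\begin{theorem} Loss of LTI strategies for nonrational noise\\ \label{thm:inf}
Fix $\kappa>0$ and $\eta>0$. In each of the following statements there is an $H\in\cH^\infty$, with $H(0)=1$ and $\|H-1\|_\infty<\eta$, for which $C_n/n$ and $C_n^{ti}/n$ have the same limit and the stated bounds hold.\\
(a) Given $\alpha\in(0,1)$: for all large $n$, $\;n^\alpha/M\le C_n-C_n^{ti}\le Mn^\alpha\log n$.\\
(b) Given a sequence $\delta_n\to0$: for infinitely many $n$, $\;C_n-C_n^{ti}\ge n\delta_n$.
\end{theorem}
\begin{proof}
(i) {\it The noise.} Let $0<b\le1/2$, and define $\theta=e^{-C}$ by $\kappa=(1-b)^2(\theta^{-2}-1)$. Then $1+\kappa\le e^{2C}\le1+4\kappa$. Given positive integers $m_i$ and weights $\pi_i>0$ with $\sum_{i\ge1}\pi_i=1$, put
\[
a_i=\theta^{\pi_i},\qquad\Theta_i=\frac{a_i-z^{m_i}}{1-a_iz^{m_i}},\qquad\Theta=\prod_i\Theta_i,\qquad H=1+\frac b\theta(\Theta-\theta).
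\]
Then $\Theta$ is a Blaschke product with $\Theta(0)=\theta$, and $\|H-1\|_\infty<\eta$ for small $b$. Take $A=1$, $N=H$, and
\[
\phi=\frac{1-b}\theta(\Theta-\theta),\qquad\nu=\frac{\theta^2}{1-b}.
\]
This gives $\|\phi\|^2=\kappa$, $d=\Theta/\theta$, $\psi=\theta^2$ and $s=\theta^2b/(1-b)$. Rationality was needed in Theorem~\ref{thm:gap} only for the upper bound on $\cR_T$. Hence, with $e=\theta Y=\Theta W+\theta\Delta$, every feasible strategy satisfies
\begin{equation}
2(nC-I_n)\ge\cD_n+\cE_n\ge0. \label{gapinf}
\end{equation}

(ii) {\it Counting the modes.} Put $\Gamma_n=\mathbf I-\Theta_{[n]}\Theta_{[n]}^\top$ and $k_n=\tr\Gamma_n$, so that $0\preceq\Gamma_n\preceq\mathbf I$. Define $\Gamma_n^i$ from $\Theta_i$ in the same way. It is the compression of the projection on $\cH^2\ominus\Theta_i\cH^2$ to the first $n$ coordinates. That space has the orthonormal basis
\[
\sqrt{1-a_i^2}\,z^j/(1-a_iz^{m_i}),\qquad0\le j<m_i,
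\]
whose elements have disjoint supports. The nonzero eigenvalues of $\Gamma_n^i$ are therefore the nonzero numbers $1-a_i^{2\omega_j}$, where $\omega_j$ counts the integers in $[0,n)$ congruent to $j$ modulo $m_i$.

For contractions $U,U'$ we have
\[
\mathbf I-UU'(UU')^\top=(\mathbf I-UU^\top)+U(\mathbf I-U'U'^\top)U^\top.
\]
It follows that $\Gamma_n\succeq\Gamma_n^i$ for each $i$, and that
\begin{equation}
k_n\le\sum_i\tr\Gamma_n^i\le\sum_i\min(m_i,2C\pi_in)=o(n). \label{kn}
\end{equation}

(iii) {\it A time-varying strategy.} Let $X=\phi W+\overline Z$ with $\cov(\overline Z^n)=(1-b)^2\theta^{-2}\Gamma_n$. Its energy is
\[
(1-b)^2\theta^{-2}\big((n-k_n-n\theta^2)+k_n\big)=n\kappa,
\]
and $\Sigma_n=(\mathbf I-\Gamma_n)+(1-b)^2\Gamma_n$. By concavity of the logarithm, $\log\det\Sigma_n\ge2k_n\log(1-b)$. Hence
\begin{equation}
nC-C_n\le2bk_n. \label{tv}
\end{equation}

(iv) {\it Converse for LTI strategies.} Let $T=\lfloor bn\rfloor$, and suppose that $T\ge m_i/\pi_i$. Then $2\lfloor T/m_i\rfloor\ge1/\pi_i$. By (ii), there are $m_i$ orthonormal vectors $u\in\mathbb R^T$ with $u^\top\Gamma_Tu\ge1-\theta$, that is, $\var(u^\top\Theta_{[T]}W^T)\le\theta$. For each of them put $\lambda_u=u^\top\Sigma_Tu$. The triangle inequality gives
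\[
1-\sqrt\theta\le(1-\sqrt{\lambda_u})+\theta\var(u^\top\Delta^T)^{1/2}.
\]
Since $(1-\sqrt\lambda)^2\le\lambda-1-\log\lambda$, Hadamard's inequality gives $\sum_u(1-\sqrt{\lambda_u})^2\le\cD_T$. For an LTI strategy $\E\Delta_t^2$ is nondecreasing, so
\[
\theta^2\sum_u\var(u^\top\Delta^T)\le\theta^2\sum_{t\le T}\E\Delta_t^2\le b\theta^2\sum_{t\le n}\E\Delta_t^2\le\cE_n.
\]
Thus $m_i(1-\sqrt\theta)^2\le2(\cD_n+\cE_n)$. Put $c_0=\frac14(1-(1+\kappa)^{-1/4})^2$. By \eqref{gapinf} and \eqref{tv},
\begin{equation}
C_n-C_n^{ti}\ge c_0m_i-2bk_n\qquad\text{whenever }\lfloor bn\rfloor\ge m_i/\pi_i. \label{sep}
\end{equation}

(v) {\it An LTI strategy.} For small $\delta>0$, let $X=(1-\delta)\phi W+\sqrt{\kappa\delta}\,Z$, which is feasible. Put $U=\delta\theta\phi_{[n]}$, so that $\|U\|\le2\delta$, and put $\beta=8\delta/(\theta^2\kappa)$. Then
\begin{align*}
\Sigma_n&=(\Theta_{[n]}-U)(\Theta_{[n]}-U)^\top+\theta^2\kappa\delta\,\mathbf I\\
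&\succeq(1-\beta)\Theta_{[n]}\Theta_{[n]}^\top-\beta^{-1}UU^\top+\theta^2\kappa\delta\,\mathbf I
\ \succeq\ (1-\beta)(\mathbf I-\Gamma_n)+\tfrac12\theta^2\kappa\delta\,\Gamma_n.
\end{align*}
By concavity of the logarithm,
\begin{equation}
nC-C_n^{ti}\le Mn\delta+\tfrac12k_n\log(M/\delta). \label{tiup}
\end{equation}
Since $k_n=o(n)$ and $\delta$ is arbitrary, both $C_n^{ti}/n$ and $C_n/n$ tend to $C$.

(vi) {\it Proof of (a).} Take $m_i=2^i$, and take $\pi_i$ proportional to $2^{i-i/\alpha}$. By \eqref{kn}, $k_n\le M_1n^\alpha$. For large $n$, the largest $m_i$ allowed in \eqref{sep} is at least $(bn)^\alpha/M_2$. The constants $M_1,M_2$ depend only on $\alpha$ and $\kappa$. Thus
\[
C_n-C_n^{ti}\ge(c_0b^\alpha/M_2-2bM_1)\,n^\alpha,
\]
and the coefficient is positive for small $b$. The upper bound is \eqref{tiup} with $\delta=1/n$.

(vii) {\it Proof of (b).} Take $\pi_i=(1-b)b^{i-1}$. Choose $m_{i+1}\ge2m_i$, with each $m_i$ so large that $\delta_n\le c_0b\pi_i/6$ for all $n\ge m_i$. Let $n=\lceil(m_i/\pi_i+1)/b\rceil$. Then \eqref{sep} applies, and $m_i\le n\le3m_i/(b\pi_i)$. Since $\sum_{j>i}\pi_j\le2b\pi_i$, \eqref{kn} gives $k_n\le(2+12C)m_i$. If $b$ is small in terms of $\kappa$, it follows that
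\[
C_n-C_n^{ti}\ge c_0m_i/2\ge c_0b\pi_in/6\ge n\delta_n.
\]
This holds for every $i$.
\end{proof}

\section{Discussion of Related Literature and Comparison with the Main Results}\label{sec:lit}

\subsection{The Regimes of Charalambous, Kourtellaris and Loyka}

The definition of $C_n^o$ for AR$(c)$ noise, the failure of $\eps=0$ from a known initial state, the threshold $\kappa_*$, and the optimal constant-gain strategy and its rate above $\kappa_*$ are all due to \cite{ckl}. Theorem~\ref{thm:ar} shows that their Regime 1, namely $|c|>1$ and $\kappa>\kappa_*$, is exactly the set of parameters with $c\neq0$ at which the loss is bounded.

That paper also concludes that time-invariant feedback does not increase capacity in the other regimes. For $0<|c|<1$, this conclusion is incorrect if capacity is defined as a supremum. Fix a small $\eps$ in \eqref{ach} and choose $\rho$ with $\overline p=\kappa$. This strategy does not depend on $n$, and its rate tends to $\log(1/x)$ as $\eps\downarrow0$. That is Butman's rate \cite{butman}, which exceeds the capacity without feedback \cite[Corollary~4.3]{kim}. What the analysis of \cite{ckl} detects is that the supremum is not attained, and the coefficient $\gamma/2$ measures the resulting cost.

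\subsection{Results on the Capacity per Channel Use}

The form \eqref{kal} goes back to Yang, Kav\v ci\'c and Tatikonda \cite{ykt}. Kim \cite{kim} proved that stationary strategies suffice for the capacity of stationary noise. Convex formulations for state space noise were given by Gattami \cite{gattami} and by Sabag, Kostina and Hassibi \cite{skh}. The latter paper covers unstable noise and achieves capacity with a time-invariant law that is modified at the first channel use. It also observes numerically the transition of the innovations variance for AR$(c)$ noise.

Derpich and \O stergaard \cite{do} found a gap in Kim's proof that the feedback-independent part of the input can be removed. The gap was closed for rational spectra by Fay and Sabag \cite{fay}, and the resulting capacity formula was proved for general spectra by Su, Xu and Han \cite{sxh}. Su and Han \cite{suhan} showed that, for stable invertible ARMA noise, a Schalkwijk--Kailath scheme with at most $m$ modes is optimal. They expressed its power through the interpolation problem $P(\cS)$.

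These works identify the term of order $n$. We know of no earlier estimate of the order of $C_n-C_n^{ti}$ or $C_n-C_n^o$, even for AR$(c)$ noise.

\subsection{Sources of the Techniques}

For stable invertible noise, Lemmas~\ref{lem:exist} and \ref{lem:cons}, apart from the statements on $\gamma$, and the filter in Lemma~\ref{lem:ar} are essentially contained in \cite{kim,sxh,suhan}. We give proofs in order to include unstable noise. The trigonometric polynomial argument in Appendix~\ref{app:exist} follows \cite[Proposition~5.1]{kim} and \cite[Proposition~2.3]{sxh}. Theorem~\ref{thm:gap} is a finite-horizon form of Kim's duality bound in which the remainders are kept.

It is classical that a banded Toeplitz matrix whose symbol has winding number $k$ has $k$ exponentially small singular values; see \cite{bg}. Theorem~\ref{thm:lti} determines the cost of repairing these directions by a time-invariant input.

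\section{Conclusion}

For ARMA noise satisfying {\bf (A)} and a known initial state, the best LTI strategy started at rest falls short of the $n$-block feedback capacity by $\frac k2\log n+O(1)$ nats. The best constant-gain strategy falls short by $(\frac\gamma2+o(1))\log n$ nats. For unstable AR$(c)$ noise, both coefficients are halved at $\kappa_*$ and vanish above it. Without a bound on the order of the noise, the $o(n)$ loss of LTI strategies cannot be improved in general. The start at rest is essential, since the proof of Corollary~\ref{cor:Cn} removes the logarithm with $k$ exceptional inputs.

Two questions remain open. We have not treated noise of order at least two that violates {\bf (A)}, at powers with no strict certificate. Also, the two bounds in Theorem~\ref{thm:inf}(a) differ by a factor of $\log n$.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:exist}}\label{app:exist}

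Consider the maximization of $\int\log S$, where $S=|N+Af|^2+|A|^2U$, over $f\in z\cH^2$ and even functions $U\ge0$ with $\int(|f|^2+U)\le\kappa$. In terms of $f$ and $S_X=|f|^2+U$, the feasible set is convex and
\[
S=|N|^2+2\,\mathrm{Re}(\overline NAf)+|A|^2S_X
\]
is affine. The value is therefore concave in $\kappa$, and it is finite by Jensen's inequality.

(i) {\it A maximizer exists.} By Koml\'os' theorem \cite{komlos}, an $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge almost everywhere, as do those of its further subsequences. Apply it to a maximizing sequence $(f,S_X)$. The means are feasible and maximizing, by concavity. Their first components are bounded in $z\cH^2$, so the limit $\phi$ lies in $z\cH^2$. The limit pair is feasible by Fatou's lemma. The functions $S$ are bounded in $L^1$, so the functions $\log^+S$ are uniformly integrable. Fatou's lemma applied to $\log^-S$ now shows that the limit is a maximizer.

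Adding a constant to $U$ strictly increases the objective. Hence the maximizer has power $\kappa$, and it maximizes $\int\log S-\nu\int S_X$ for some $\nu>0$. From now on $S,U,S_X$ refer to this maximizer, and $d=N+A\phi$.

(ii) {\it First-order conditions.} Add to $U$ a small multiple of the indicator of a symmetric set. Monotone convergence gives $|A|^2/S\le\nu$ almost everywhere. Scaling $U$ then gives $(\nu-|A|^2/S)U=0$. Next add a small multiple of $z^j$, $j\ge1$, to $\phi$. Differentiation is justified because $|\overline dA|/S\le\sqrt\nu$, and it gives
\[
\psi:=\overline dA/S-\nu\overline\phi\in\cH^2.
\]
Since $|d|^2/S=1-\nu U$, we have $d\psi=A-\nu(AS_X+N\overline\phi)$. Also $S=\overline Nd+\overline A(AS_X+N\overline\phi)$. Combining these,
\begin{equation}
\nu S-|A|^2=d\,(\nu\overline N-\overline A\psi). \label{trig}
\end{equation}
The right side lies in $z^{-m}\cH^1$, and the left side is real. Both are therefore a trigonometric polynomial of degree at most $m$.

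(iii) {\it Structure of the maximizer.} If this polynomial vanished identically, then $N(1/z)/A(1/z)=\psi/\nu$ would lie in $\cH^2$ and have no pole in $\overline\D$. That contradicts {\bf (A)}. Thus $\nu S>|A|^2$ almost everywhere, so $U=0$ and $S=|d|^2$.

By the Fej\'er--Riesz theorem, the outer factor of $d$ is a polynomial. By \eqref{trig}, the inner factor of $d$ divides the nonzero polynomial $z^m(\nu S-|A|^2)$. This polynomial has degree at most $2m$, and its nonzero zeros are symmetric about the circle. Since $d(0)=1$, the inner factor is a Blaschke product of degree at most $m$. Hence $\phi=(d-N)/A$ is rational, and it is bounded because it lies in $\cH^2$.

A zero of $d$ on the circle would be a zero of $A$, because $|A|^2\le\nu|d|^2$. It would then be a zero of $N$, which is impossible. So $\psi=A/d-\nu\overline\phi$ is bounded, and $(\phi,\nu)$ is a strict certificate. \hfill$\square$

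\subsection{Proof of Lemma~\ref{lem:ar}}\label{app:ar}

Direct computation gives $\|\phi\|^2=\kappa$, the formula for $d$, and
\[
(x+y)(1+cx)=x+c,\qquad 1+xy=\frac{1+2cx-cx^3}{1+cx}.
\]
The first identity shows that the symmetric Laurent polynomial
\[
\nu|d|^2-|A|^2=\frac{(1+cx)^2}{1+xy}(1-yz)(1-y/z)-(1-cz)(1-c/z)
\]
vanishes at $z=-x$. It thus equals $\mu(1+xz)(1+x/z)$. Comparing the coefficients of $z$ gives $\mu x=c-y(1+cx)^2/(1+xy)$, which is the value in \eqref{ards}.

Put $w=cx$. Then $\mu$ has the sign of $w^2+w-(c^2-1)$, which is positive if $c\le1$. If $c>1$, it has a simple zero at $w_*=(\sqrt{4c^2-3}-1)/2$. The power $\kappa$ has a negative derivative in $x$, and at $w_*$ it equals $(1+w_*)/(c^2-1)^2=\kappa_*$. Hence $\mu>0$ exactly when $\kappa<\kappa_*$.

For $c\le1$ we have $y<c\le1$. For $c>1$ and $\mu\ge0$ we have $cy=(c^2-w^2)/(1+w)\le1$. In both cases $y<1$. At $w_*$ we have $y=1/c$ and $|d|=|A|/w_*$, so $1/\nu=w_*^{-2}=\kappa_*+1/(c^2-1)$.

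The only pole of $A/d$ in $\overline\D$ is at $-x$, with residue $x(1+cx)(1-x^2)/(1+xy)$. On the circle, $\nu\overline\phi$ equals this residue divided by $z+x$. Thus $\psi\in\cH^\infty$.

Finally, logarithmic differentiation of the first equation in \eqref{arx} gives
\[
2\kappa\frac{dC}{d\kappa}=\frac{(1-x^2)(1+cx)}{1+2cx-cx^3}=\nu\kappa.
\]
This is less than $1-x^2<2C$, so $\ell>0$. Since $B=\kappa/(2C)$, the formula for $\gamma$ follows. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:det}}\label{app:det}

Denote the matrices in \eqref{deta} and \eqref{detb} by $\Sigma$ and $\Sigma'$. Consider the map $(g,r)\mapsto Fg+Jr$, where $g\in\cH^2$ and $r$ is a polynomial of degree less than $k$. For $F=F_0$ it is a bijection onto $\cH^2$, by Hermite interpolation at the zeros of $F_0$ in $\D$. Its inverse is therefore uniformly bounded for $F$ near $F_0$. After truncation, every $u\in\mathbb R^n$ can be written as
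\[
u=F_{[n]}g+J_{[n]}\Pi_kr,\qquad\|g\|^2+\|r\|^2\le M\|u\|^2.
\]
Taking the inner product with $u$ and using the Cauchy--Schwarz inequality gives $\Sigma'\succeq\mathbf I/M$. Consequently $\Sigma\succeq\eps\mathbf I/M$. Moreover, $u^\top\Sigma u\ge\|u\|^2/M$ on the kernel of $\Pi_kJ_{[n]}^\top$, which has codimension at most $k$.

Let $\cT$ be the $n\times n$ symmetric Toeplitz matrix with symbol $|F|^2+\eps|J|^2$. Then $\cT\preceq M\mathbf I$, and Szeg\H o's inequality \cite{gs} states that
\[
\log\det\cT\ge n\int\log(|F|^2+\eps|J|^2).
\]
The difference $\cT-\Sigma$ is supported in the upper left $q\times q$ corner. So at most $q$ eigenvalues of $\cT^{-1/2}\Sigma\cT^{-1/2}$ differ from $1$. All its eigenvalues are at least $\eps/M$, and all but $k$ are at least $1/M$. This proves \eqref{deta}.

For \eqref{detb}, take $\eps=0$ in $\cT$. All eigenvalues of $\cT^{-1/2}\Sigma'\cT^{-1/2}$ are at least $1/M$, and all but $q$ are at least $1$. \hfill$\square$

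\subsection{Proof of Lemma~\ref{lem:stair}}\label{app:stair}

Put $a=e^{-1/(2\tau)}$, so that $\eps_n\asymp a^{2t}$. Choose $0<a_1<a<a_2<1$ such that $Q$ has no zero with modulus in $[a_1,a_2]$. For large $n$, factor $Q_n=Q_n'Q_n''$ with $Q'_n(0)=Q_n''(0)=1$, where the zeros of $Q_n'$ converge to $\cS_\tau$ and those of $Q_n''$ have modulus above $a_2$. On the circle, $|Q_n'|$ is bounded below. By \eqref{coef}, if $g_n$ is bounded in $\cH^2$ and vanishes at the zeros of $Q_n'$, then
\begin{equation}
\eps_n\|g_n/Q_n\|_t^2\le Mt^{2m}(a/a_2)^{2t}\to0. \label{small}
\end{equation}

(i) {\it Upper bound on $\Psi_t$.} In \eqref{psit}, take the Blaschke product with the zeros of $Q_n'$, divided by its value at $0$. Its squared norm tends to $e^{2R(\cS_\tau)}$. The second term tends to zero by \eqref{small}.

(ii) {\it Upper bound on $p_t$.} Suppose $P(\cS_\tau)<\infty$, and let $f$ be the minimizer. By coprimality, $A$ has no zero in $\cS_\tau$. The function $-(N+Af)/(zA)$ is analytic near $\cS_\tau$ and vanishes on it. Its Hermite interpolation polynomials $r_n$ at the zeros of $Q_n'$ therefore tend to zero. Using $f+zr_n$ in \eqref{pt}, together with \eqref{small}, gives $\limsup p_t\le P(\cS_\tau)$.

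(iii) {\it Lower bound on $p_t$.} Suppose $p_t\to p<\infty$ along a subsequence. Let $f_n$ be the minimizing polynomial of degree less than $t$ in \eqref{pt}, and let $g_n$ consist of the first $t$ terms of $(N+Af_n)/Q_n$. Then $\|f_n\|^2\le p_t$ and $\|g_n\|\le Ma^{-t}$. Hence
\[
N+Af_n-Q_ng_n=z^tr_n,\qquad\|r_n\|\le Ma^{-t},
\]
and the right side tends to zero uniformly on $|z|\le a_1$. Along a further subsequence, $f_n$ converges weakly, and thus locally uniformly, to some $f\in z\cH^2$ with $\|f\|^2\le p$. Then $g_n$ converges uniformly on $|z|=a_1$. By the maximum principle it converges on $|z|\le a_1$ to a function $g$, analytic inside, with $N+Af=Qg$. So $N+Af$ vanishes on $\cS_\tau$, and $P(\cS_\tau)\le p$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{kim} Y.-H. Kim, ``Feedback capacity of stationary Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, pp.~57--85, 2010.
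\bibitem{skh} O. Sabag, V. Kostina, and B. Hassibi, ``Feedback capacity of MIMO Gaussian channels,'' arXiv:2106.01994, 2021.
\bibitem{fay} D. Fay and O. Sabag, ``Feedback capacity of stationary Gaussian channels: An optimal Schalkwijk--Kailath scheme,'' arXiv:2609.12069, 2026.
\bibitem{suhan} J. Su and G. Han, ``Feedback capacity of ARMA Gaussian channels: A Hermite interpolation approach,'' arXiv:2612.26803, 2026.
\bibitem{ckl} C. D. Charalambous, C. Kourtellaris, and S. Loyka, ``Time-invariant feedback strategies do not increase capacity of AGN channels driven by stable and certain unstable autoregressive noise,'' arXiv:1907.10991, 2019.
\bibitem{cp} T. M. Cover and S. Pombra, ``Gaussian feedback capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~37--43, 1989.
\bibitem{sxh} J. Su, Y. Xu, and G. Han, ``Variational characterization of Gaussian feedback capacity: Approximation and attainment,'' arXiv:2609.15977, 2026.
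\bibitem{butman} S. Butman, ``A general formulation of linear feedback communication systems with solutions,'' \emph{IEEE Trans. Inf. Theory}, vol.~15, no.~3, pp.~392--400, 1969.
\bibitem{ykt} S. Yang, A. Kav\v ci\'c, and S. Tatikonda, ``On the feedback capacity of power-constrained Gaussian noise channels with memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~3, pp.~929--954, 2007.
\bibitem{gattami} A. Gattami, ``Feedback capacity of Gaussian channels revisited,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~3, pp.~1948--1960, 2019.
\bibitem{do} M. S. Derpich and J. \O stergaard, ``Comments on `Feedback capacity of stationary Gaussian channels','' \emph{IEEE Trans. Inf. Theory}, 2024.
\bibitem{bg} A. B\"ottcher and S. M. Grudsky, \emph{Spectral Properties of Banded Toeplitz Matrices}. SIAM, 2005.
\bibitem{komlos} J. Koml\'os, ``A generalization of a problem of Steinhaus,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~18, pp.~217--229, 1967.
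\bibitem{gs} U. Grenander and G. Szeg\H o, \emph{Toeplitz Forms and Their Applications}. University of California Press, 1958.
\end{thebibliography}

\end{document}
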